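# Converse Theorems for Safe Stabilization of Stochastic Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes when a control-affine stochastic time-delay system can be safely stabilized. The coefficients are Lipschitz on bounded sets of histories, and the diffusion may be delayed and degenerate. The safe set is defined by an Itô-smooth functional that is, with its derivatives, Lipschitz on bounded sets. Stability and safety are required uniformly, through a $\mathcal{KL}$ estimate in probability. We prove that three properties are equivalent under any prescribed bound on the input norm: safe stabilization by a feedback that is Lipschitz on shells around the origin; safe stabilization by an arbitrary feedback that tolerates small measurement and actuator errors; and existence of a control Lyapunov-barrier-Krasovskii functional that is Itô-smooth away from the origin. When they hold, an explicit sliding mode type controller solves the problem. If the noise excites the input directions, they are also equivalent to open-loop safe controllability. An example shows that the equivalence fails for separable functionals.

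**Index Terms.** Control barrier functionals, converse Lyapunov theorems, Krasovskii approach, safe stabilization, stochastic time-delay systems.

## I. Introduction

A controller for a safety-critical system has to drive the state to an operating point without violating the constraints. Control Lyapunov and barrier functions turn these two requirements into inequalities that are affine in the input [1]. For time-delay systems, the functions are replaced by Krasovskii functionals of the recent history [2]. Pan, Ren and Sun [3] introduced such functionals for systems with both noise and delays, and merged them into one sliding surface. Their conditions, like the recent discrete-time ones in [4], are sufficient. They leave open which systems can be safely stabilized, and whether a functional of this kind must then exist.

For ordinary differential equations, the stabilization part of this question has a classical answer. Continuous stabilizability is characterized by smooth control Lyapunov functions [5], [6], and so is discontinuous stabilizability that is robust to measurement errors [7]. Converse results with safety constraints are given in [8], [9]. Two difficulties arise beyond this setting. First, noise calls for second derivatives. For delay-free diffusions they are usually obtained from ellipticity, as in [10] and in the recent converse theorem [11]. A delay system is never elliptic on its state space, because the noise moves only the current value. Second, the space of histories is not locally compact and its norm is not smooth. The necessary and sufficient conditions of [12] for deterministic delay systems use Lipschitz functionals, whose Dini derivatives need not be affine in the input. Functional Itô calculus [13], [14] has been used for sufficient stability conditions [15], but we know of no converse theorem that produces Itô-smooth functionals for general nonlinear stochastic delay systems.

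In this paper we prove such a theorem, including control inputs and history-dependent constraints. We assume that the coefficients are Lipschitz on bounded sets and that the safe set is defined by a smooth functional. Safe stability is understood in the uniform sense of Definition 2. The contributions are as follows.

1. Safe stabilizability by a regular feedback, robust safe stabilizability by any feedback, and existence of a smooth control Lyapunov-barrier-Krasovskii functional are equivalent (Theorems 1 and 2). No ellipticity, extra memory or extra input magnitude is needed.
2. If the noise excites the input directions, these properties are equivalent to open-loop safe controllability (Theorem 2). Any safely controllable system acquires them when a suitable, arbitrarily small noise is added to its input (Theorem 3). Input noise was used earlier for delay-free systems, including the Brockett integrator, in [16].
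3. The separable form $V_1(\phi(0))+V_2(\phi)$ used in [2], [3] cannot be retained in a converse theorem, even for a delayed double integrator (Proposition 1).

The proof borrows Krylov's idea of perturbing a control problem before mollifying its value [17], the freezing of paths from [18], a variant of Zhou's smooth substitute for the maximum norm [19], and Richberg's method of patching [20]. Its central step is to smooth a sampled problem in the current state only, and then to average over the sampling phase. This gives a time-invariant smooth functional on the original delay interval.

Section II fixes the setting, and Section III introduces the control functional and the controller. Section IV develops the smoothing method. Section V proves the converse theorems, Section VI gives the example, and Section VII concludes.

## II. Preliminaries

Fix $\Delta>0$. Let $\mathcal C$ be the space of continuous maps $\phi:[-\Delta,0]\to\mathbb R^n$ with the maximum norm $\|\phi\|$, and let $x_t(\theta):=x(t+\theta)$. Write $a\wedge b:=\min\{a,b\}$. The shift, the freezing map and the recent oscillation are
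$$(S_s\phi)(\theta):=\phi((\theta+s)\wedge0),\qquad (F_s\phi)(\theta):=\phi(\theta\wedge(-s)),$$
$$\operatorname{osc}_\tau\phi:=\max_{\theta,\theta'\in[-\tau,0]}|\phi(\theta)-\phi(\theta')|.$$
The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Relative entropy is denoted by $\mathsf D(\cdot|\cdot)$. The constant $C$ may change from line to line.

### A. Smooth Functionals

As in [18], we define smoothness through Itô's formula.

**Definition 1.** A continuous functional $V$ on an open set $\mathbb O\subset\mathcal C$ is *smooth* if there are continuous maps $\partial_tV,\nabla V,\nabla^2V$ on $\mathbb O$ such that
$$dV(x_t)=\partial_tV(x_t)\,dt+\nabla V(x_t)^\top dx(t)+\tfrac12\operatorname{tr}[\nabla^2V(x_t)\,d\langle x\rangle(t)]\tag{1}$$
for every Itô process $x$ with continuous initial history, on every stochastic interval on which $x_t\in\mathbb O$. The class $\mathcal A$ consists of the smooth functionals on $\mathcal C$ that are, with their three derivatives, Lipschitz on bounded sets.

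Smoothness is a local property: if (1) holds near each point, the difference of its integrated sides is continuous and locally constant. By the classical Itô formula, $\mathcal A$ is closed under composition with $C^\infty$ functions of finitely many variables. A constant continuation in (1) gives $\frac{d}{ds}V(S_s\phi)=\partial_tV(S_s\phi)$. For a vector $b$ and a matrix $\sigma$, put
$$\mathcal L^{b,\sigma}V:=\partial_tV+b^\top\nabla V+\tfrac12\operatorname{tr}[\sigma^\top\nabla^2V\sigma].$$

### B. Stochastic Time-Delay Control Systems

Consider the system
$$dx(t)=(f(x_t)+g(x_t)u(t))\,dt+\rho(x_t)\,dw(t),\qquad x_0=\xi\in\mathcal C,\tag{2}$$
where $u\in\mathbb R^m$ and $w$ is a Brownian motion. The maps $f,g,\rho$ are Lipschitz on bounded sets, with $f(0)=0$ and $\rho(0)=0$. We write $\mathcal L^u:=\mathcal L^{f+gu,\rho}$.

The safe set is $\mathbb S:=\{h>0\}$, where $h\in\mathcal A$ is positive at the origin and scaled so that $h(0)>1$. This covers every open constraint on $x(t)$ that the origin satisfies, as well as smooth integral constraints like the one in [3]. Let $B:=1/h-1$ on $\mathbb S$ and $B:=\infty$ elsewhere, and define
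$$\omega(\phi):=\max\{\|\phi\|,B(\phi)\},\qquad\omega_0(\phi):=\max\{|\phi(0)|,B(\phi)\}.\tag{3}$$
Thus $\omega$ equals the norm near the origin and blows up at $\partial\mathbb S$. Since $h\in\mathcal A$, each $\omega\wedge R$ is Lipschitz on $\mathcal C$, and there is $L_R\geq1$ with
$$\omega(\psi)\wedge R\le\omega(\phi)+L_R(s+\|\psi-S_s\phi\|)\qquad\text{for all }\phi,\psi\in\mathcal C,\ s\geq0.\tag{4}$$

Let $\mathbb S_R:=\{\omega\le R\}$. The *shells* are the sets
$$\mathbb K_R:=\{\phi\in\mathbb S_R:\|S_{1/R}\phi\|\geq1/R\},\qquad R=1,2,\dots$$
Their union is $\mathbb S\setminus\{0\}$, and $\mathbb K_{2R}$ contains a uniform neighborhood of $\mathbb K_R$. A map is *regular* if it is Lipschitz on every shell. In particular, maps that are Lipschitz on bounded sets are regular.

A *trajectory* from $\xi\in\mathbb S$ is a triple $(x,u,\zeta)$ on some filtered probability space. Here $\zeta>0$ is a stopping time, $u$ is progressively measurable and locally bounded on $[0,\zeta)$, and $x$ solves (2) with $x_t\in\mathbb S$ on $[0,\zeta)$. The trajectory is *maximal* if $\sup_{t<\zeta}\omega(x_t)=\infty$ whenever $\zeta<\infty$.

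**Definition 2.** A family of trajectories is *safely stable* if, for every $\varepsilon\in(0,1)$, there is $\beta\in\mathcal{KL}$ such that each member satisfies
$$\mathbf P\{\omega(x_t)\le\beta(\omega(\xi),t)\text{ for all }t<\zeta\}\geq1-\varepsilon.\tag{5}$$

Almost surely, a maximal member of such a family is defined for all times, stays in $\mathbb S$, and converges to zero. Unlike in [3], the event in (5) concerns the whole trajectory.

We fix an input bound $\kappa:[0,\infty)\to[0,\infty)$ that is continuous and nondecreasing, and positive and locally Lipschitz on $(0,\infty)$. An input $u$ is *admissible* at $\phi$ if $|u|\le\kappa(\omega(\phi))$. A constant $\kappa$ models saturation, and $\kappa(0)=0$ gives the small control property. A *controller* is any map $k:\mathbb S\to\mathbb R^m$ with admissible values and $k(0)=0$. The distance to its graph is
$$d_k(\phi,u):=\inf_{\psi\in\mathbb S}(\|\phi-\psi\|+|u-k(\psi)|).$$

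For a regular controller, the closed loop has a unique solution until it has left every shell [21]. If this happens in finite time with $\omega$ bounded, the coefficients remain bounded, so $x_t$ has a limit, which must be zero. We then continue the solution by zero. The resulting closed-loop trajectories are maximal.

**Definition 3.** We consider three properties of the system (2).

- **(S)** *Safe stabilizability:* the closed-loop trajectories of some regular controller form a safely stable family.
- **(R)** *Robust safe stabilizability:* there are a controller $k$ and a function $\mathfrak e$ on $\mathbb S\setminus\{0\}$, with a positive infimum on every shell, such that the family of all trajectories with $x_t\ne0$ and $d_k(x_t,u(t))\le\mathfrak e(x_t)$ for $t<\zeta$ is safely stable.
- **(C)** *Safe controllability:* some safely stable family contains, for every $\xi\in\mathbb S$, a maximal trajectory from $\xi$ with admissible inputs.

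Property (R) allows discontinuous controllers. Property (C) allows any nonanticipative input, chosen separately for each initial history.

## III. Stochastic Control Functionals

In this section we define a single functional for both control objectives and derive a controller from it.

**Definition 4.** A functional $V:\mathbb S\to[0,\infty)$ is a *stochastic control Lyapunov-barrier-Krasovskii functional (SCLBKF)* if it is smooth on $\mathbb S\setminus\{0\}$, it is regular together with its derivatives, and
$$\alpha_1(\omega_0(\phi))\le V(\phi)\le\alpha_2(\omega(\phi)),\qquad\phi\in\mathbb S,\tag{6}$$
$$\min_{|u|\le\kappa(\omega(\phi))}\mathcal L^uV(\phi)\le-\gamma(\omega(\phi)),\qquad\phi\in\mathbb S\setminus\{0\},\tag{7}$$
for some $\alpha_1,\alpha_2\in\mathcal K_\infty$ and some locally Lipschitz $\gamma:(0,\infty)\to(0,\infty)$.

**Theorem 1.** *Let $V$ be an SCLBKF and $G:=g^\top\nabla V$. Then (S) and (R) hold with the controller*
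$$k(\phi):=-\kappa(\omega(\phi))\frac{G(\phi)}{|G(\phi)|+\varpi(\phi)},\qquad\varpi:=\frac{\gamma(\omega)}{2\kappa(\omega)},\qquad k(0):=0.\tag{8}$$
*If $\kappa(0)=0$, this controller is continuous on $\mathbb S$.*

*Proof.* The controller is regular and admissible, which gives the last assertion. Since $G^\top k\le-\kappa|G|+\kappa\varpi$, condition (7) yields $\mathcal L^kV\le-\gamma(\omega)/2$. On each shell, $|u-k(\phi)|\le Cd_k(\phi,u)$ whenever $d_k(\phi,u)$ is small. Hence there is $\mathfrak e$ as in (R) such that $d_k(\phi,u)\le\mathfrak e(\phi)$ implies $\mathcal L^uV(\phi)\le-\gamma(\omega(\phi))/4$.

Consider a trajectory as in (S) or (R), and stopping times $\nu\le\nu'$. Localization on shells and Fatou's lemma give, on $\{\nu<\zeta\}$,
$$\mathbf E\Big[\mathbf 1_{\{\nu'<\zeta\}}V(x_{\nu'})+\frac14\int_\nu^{\nu'\wedge\zeta}\gamma(\omega(x_t))\,dt\;\Big|\;\mathfrak F_\nu\Big]\le V(x_\nu),\tag{9}$$
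where $\gamma(0):=0$. Also, $\omega(x_t)\le\max\{\omega(x_\nu),\sup_{\nu\le s\le t}\omega_0(x_s)\}$. By (6) and (9), with conditional probability at least $1-\varepsilon$,
$$\sup_{\nu\le t<\zeta}\omega(x_t)\le\mu_\varepsilon(\omega(x_\nu)),\qquad\mu_\varepsilon(s):=s+\alpha_1^{-1}(\alpha_2(s)/\varepsilon).$$

Let $\omega(\xi)\le R$ and $\delta>0$, and choose $\delta'\in(0,R)$ with $\mu_\varepsilon(\delta')\le\delta$. By (9), the exit time from $\{\delta'<\omega\le\mu_\varepsilon(R)\}$, stopped at $\zeta$, has uniformly bounded mean. So there is $T=T(R,\delta,\varepsilon)$ such that $\omega(x_t)\le\delta$ for all $t\in[T,\zeta)$ with probability at least $1-3\varepsilon$.

Apply this with $\delta=2^{-i}$ and summable failure probabilities. For each integer $R$ we obtain a function $\ell_R(t)\downarrow0$ such that, with probability at least $1-2\varepsilon$,
$$\omega(x_t)\le\mu_\varepsilon(\omega(\xi))\wedge\ell_{\lceil\omega(\xi)\rceil}(t)\qquad\text{for all }t<\zeta.$$
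The right side is dominated by a $\mathcal{KL}$ function. ∎

The controller (8) is a boundary-layer sliding mode law for the surface $G=0$, with a sigmoid of the kind used in [3]. The next two sections show that it applies whenever (S) or (R) holds.

## IV. Smoothing of Value Functionals

This section constructs smooth functionals that satisfy Bellman inequalities. We first give two tools and then the smoothing result.

### A. Averaging over the Sampling Phase

In the following lemma, $s$ is the time elapsed since the last sampling instant.

**Lemma 1.** *Let $0<\tau\le\Delta$. Let $q,q_0,q_1,q_2$ be bounded and continuous on $[0,\tau]\times\mathcal C$, and Lipschitz in $\phi$ uniformly in $s$. Suppose that, for every Itô process $x$ and every $t_0\geq-\tau$,*
$$dq=q_0\,dt+q_1^\top dx+\tfrac12\operatorname{tr}[q_2\,d\langle x\rangle]$$
*along $(t-t_0,x_t)$ for $t\in[t_0,t_0+\tau]\cap[0,\infty)$. Then $Q:=\frac1\tau\int_0^\tau q(s,\cdot)\,ds$ belongs to $\mathcal A$. Its derivatives $\nabla Q$ and $\nabla^2Q$ are the averages of $q_1$ and $q_2$, and*
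$$\partial_tQ(\phi)=\frac1\tau\int_0^\tau q_0(s,\phi)\,ds+\frac{q(0,\phi)-q(\tau,\phi)}\tau.\tag{10}$$

*Proof.* Fix $0\le t_1<t_2$. Integrate the assumed identity over $[t_0,t_0+\tau]\cap[t_1,t_2]$, and then over $t_0\in[t_1-\tau,t_2]$. The left side becomes
$$\tau Q(x_{t_2})-\tau Q(x_{t_1})+\int_{t_1}^{t_2}(q(\tau,x_t)-q(0,x_t))\,dt.$$
The stochastic Fubini theorem, applied to the right side, gives (1). ∎

No sampling period is short enough for all continuous histories. The next functional detects the histories for which $\tau$ is too long, and decreases quickly on them.

**Lemma 2.** *Given $\eta,M>0$, there is $C$ with the following property. For each $\tau\le\Delta/2$ there is $\Omega\in\mathcal A$ such that $0\le\Omega\le120$, $\Omega(\phi)\geq1$ whenever $\operatorname{osc}_\tau\phi\geq\eta$, and*
$$\mathcal L^{b,\sigma}\Omega\le-\frac{\Omega}{2\tau}+C\tau\qquad\text{for all }|b|,|\sigma|\le M.$$

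*Proof.* Take a $C^\infty$ function $\vartheta:\mathbb R^n\to[0,1]$ with $\vartheta(0)=0$ and $\vartheta(z)=1$ for $|z|\geq\eta/2$. For $s\in[0,2\tau]$, put
$$y:=\vartheta(\phi(0)-\phi(-s)),\qquad\bar y:=\max_{-s\le\theta\le0}\vartheta(\phi(\theta)-\phi(-s)),\qquad\Gamma:=(\bar y-y)^4+y^4.$$
Then $\bar y^4/8\le\Gamma\le1$. Along $(t-t_0,x_t)$, the process $\bar y$ increases only when $\bar y=y$. Thus $d\Gamma$ has no $d\bar y$ term, and its drift is at most
$$C\bar y^2\le\frac{\bar y^4}{16\tau}+4C^2\tau\le\frac\Gamma{2\tau}+4C^2\tau.$$
Apply Lemma 1 on $[0,2\tau]$ to $q:=120e^{-s/\tau}\Gamma$, and call the average $\Omega$. Here $q_0=-q/\tau$ and $q(0,\cdot)=0$, so the inequality follows from (10). If $\operatorname{osc}_\tau\phi\geq\eta$, then $\bar y=1$ for $s\in[\tau,2\tau]$. Hence $\Omega(\phi)\geq120e^{-2}/16>1$. ∎

### B. Smooth Bellman Inequalities

Consider the auxiliary system
$$dx=b(x_t,v)\,dt+\sigma(x_t)\,dw,\qquad b(\phi,v):=b_0(\phi)+b_1(\phi)v,\qquad|v|\le1,\tag{11}$$
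and, for a fixed $T>0$, the payoff
$$\Pi:=\int_0^Te^{-\Lambda(t)}c(x_t)\,dt+e^{-\Lambda(T)},\qquad\Lambda(t):=\int_0^t\lambda(x_s,v(s))\,ds.\tag{12}$$
The data $b_0,b_1,\sigma,c,\lambda$ are bounded and Lipschitz, and $0\le c\le\lambda$. Therefore $0\le\Pi\le1$. Let $W(\xi):=\operatorname{opt}_v\mathbf E[\Pi]$, taken over progressively measurable controls on arbitrary filtered spaces, in one of two modes.

- In the *sup mode*, $\operatorname{opt}=\sup$, and we put $C_0:=0$.
- In the *inf mode*, $\operatorname{opt}=\inf$, the rate $\lambda$ does not depend on $v$, and $b_1b_1^\top\preceq C_0\sigma\sigma^\top$ for some constant $C_0$.

**Lemma 3.** *For every $\varepsilon'>0$ there is $\eta_1>0$ with the following property. For all large $N$ and $\tau:=T/N$, there is a nonnegative $U\in\mathcal A$ such that, whenever $\operatorname{osc}_\tau\phi\le\eta_1$,*
$$U(\phi)\le\varepsilon'+\sup_{0\le s\le\tau}W(S_s\phi),\qquad\operatorname*{opt}_{|v|\le1}\{\mathcal L^{b,\sigma}U-\lambda U+c\}(\phi)\le\varepsilon'.\tag{13}$$

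*Proof.* **Step 1: a sampled problem.** We separate the recorded history $\phi$ from the current state $y$. For a deterministic measurable control $v$ on $[0,\tau]$, let
$$\Xi^v:=\int_0^\tau b(S_s\phi,v(s))\,ds+\int_0^\tau\sigma(S_s\phi)\,dw(s),\qquad\Lambda^v(s):=\int_0^s\lambda(S_l\phi,v(l))\,dl.$$
For a Lipschitz function $J:\mathcal C\times\mathbb R^n\to[0,1]$, define
$$\mathcal P^vJ(\phi,y):=\int_0^\tau e^{-\Lambda^v(s)}c(S_s\phi)\,ds+e^{-\Lambda^v(\tau)}\mathbf E[J(S_\tau\phi,y+\Xi^v)],\qquad\mathcal PJ:=\operatorname{opt}_v\mathcal P^vJ.$$
Fix $\eta\in(0,1)$ and a Lipschitz function $\vartheta$ with values in $[0,1]$, equal to 1 on $[0,\eta]$ and to 0 on $[2\eta,\infty)$. Define
$$\mathcal RJ(\psi,y):=\sup_e\ \vartheta(|y-(\psi+e)(0)|)\,J(\psi+e,y),$$
where $e\in\mathcal C$ satisfies $\|e\|\le\eta$ and vanishes on $[-\Delta,-\tau]$. Thus an adversary may alter the newest piece of the record.

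Both operators are monotone and preserve the Lipschitz functions with values in $[0,1]$. Each optimizes over an equi-Lipschitz family on a separable space, so nearly optimal choices can be taken Borel and countably valued. Put $J_0:=1$, $J_{i+1}:=\mathcal R\mathcal PJ_i$ and $J:=J_N$. Since $J_1\le J_0$, monotonicity gives $\mathcal R\mathcal PJ\le J$.

**Step 2: comparison with $W$.** We claim that
$$J(\psi,y)\le W(\xi)+C_1(\eta+\tau^{1/4})\qquad\text{for all }y,\text{ whenever }\|\psi-\xi\|\le\eta,\tag{14}$$
where $C_1$ does not depend on $\eta$ or $\tau$.

Let $t_i:=i\tau$, $\psi_0:=\psi$ and $Y(0):=y$. At time $t_i$, choose $e_i$ nearly optimal in $\mathcal R(\mathcal PJ_{N-i-1})(\psi_i,Y(t_i))$. Put $\phi_i:=\psi_i+e_i$ and $\psi_{i+1}:=S_\tau\phi_i$. On $[t_i,t_{i+1})$, put
$$\hat x_t:=S_{t-t_i}\phi_i,\qquad dY=b(\hat x_t,\bar v)\,dt+\sigma(\hat x_t)\,dw.$$
In the sup mode, $\bar v$ is nearly optimal in $\mathcal PJ_{N-i-1}(\phi_i,Y(t_i))$, and $v:=\bar v$. In the inf mode, $v$ is any given control, and $\bar v(t):=\mathbf E[v(t)|\mathfrak F_{t_i}]$.

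Let $\nu$ be the first $t_i<T$ with $|Y(t_i)-\phi_i(0)|\geq2\eta$, and let $\nu:=T$ if there is none. Write $\hat\Lambda(t):=\int_0^t\lambda(\hat x_s,\bar v(s))\,ds$. Iterating the definition of $J_i$ gives, up to an arbitrarily small error,
$$J(\psi,y)\le\mathbf E\Big[\int_0^\nu e^{-\hat\Lambda(t)}c(\hat x_t)\,dt+\mathbf 1_{\{\nu=T\}}e^{-\hat\Lambda(T)}\Big].$$
If $\nu=0$, the right side vanishes. Otherwise $|y-\xi(0)|\le4\eta$. Let $x$ solve (11) from $\xi$ under $v$. For $t<\nu$,
$$\|\hat x_t-x_t\|\le3\eta+\mathfrak m+\sup_{0\le s\le t}|Y(s)-x(s)|,\qquad\mathfrak m:=\max_i\sup_{t_i\le s\le t_{i+1}}|Y(s)-Y(t_i)|.$$
The Burkholder–Davis–Gundy inequality gives $\mathbf E[\mathfrak m^4]\le CN\tau^2=CT\tau$. At the times $t_i$, the process $\int_0^tb_1(\hat x_s)(\bar v-v)\,ds$ is a martingale with increments $O(\tau)$. Its supremum over $[0,T]$ therefore has second moment $O(\tau)$. Gronwall's inequality now yields
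$$\mathbf E\Big[\sup_{t<\nu}\|\hat x_t-x_t\|^2\Big]\le C(\eta^2+\sqrt\tau).$$
In both modes $\lambda(\cdot,\bar v)=\lambda(\cdot,v)$. Since $c$ and $\lambda$ are Lipschitz and all terms of (12) are nonnegative, (14) follows.

**Step 3: smoothing in $y$.** Fix $\eta$ with $C_1\eta\le\varepsilon'/2$, and $K\geq1$ with $C_0/K\le\varepsilon'/3$. Let $\varrho$ be a $C^\infty$ probability density supported in $\{|z|\le\eta\}$. Define
$$\bar J(\phi,y):=-\frac1K\ln\int e^{-KJ(\phi,y+z)}\varrho(z)\,dz,$$
and define $\overline{\mathcal PJ}$ in the same way. The $y$-derivatives of $\bar J$ up to order three are Lipschitz, and they are bounded independently of $\tau$.

Fix $(\phi,y)$, and let $\mu(dz)$ be the probability measure proportional to $e^{-K\mathcal PJ(\phi,y+z)}\varrho(z)\,dz$. Then
$$\overline{\mathcal PJ}(\phi,y)=\int\mathcal PJ(\phi,y+z)\,\mu(dz)+\frac{\mathsf D(\mu|\varrho)}K.$$
In the sup mode, let $v_z:=v$ be any fixed control, and let $P_*$ be the law of $\Xi^v$. In the inf mode, let $v_z$ be nearly optimal in $\mathcal PJ(\phi,y+z)$, and let $P_*$ be the law of $\Xi^0$. Denote the law of $\Xi^{v_z}$ by $P_z$. In both modes,
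$$\mathsf D(P_z|P_*)\le C_0\tau/2.$$
In the inf mode this is the Cameron–Martin bound, because $b_1=\sigma\sigma^+b_1$ and $|\sigma^+b_1v|^2\le C_0$, where $\sigma^+$ is the pseudoinverse.

Put $D(z,y'):=\bar J(S_\tau\phi,y+y')-J(S_\tau\phi,y+y'+z)$. Both $\mu(dz)P_z(dy')$ and $e^{KD}\varrho(z)\,dz\,P_*(dy')$ are probability measures. Their relative entropy is nonnegative, which gives
$$K\iint D\;P_z(dy')\,\mu(dz)\le\mathsf D(\mu|\varrho)+C_0\tau/2.$$
The discount factor in $\mathcal P^{v_z}$ is at most one and does not depend on $z$. Hence
$$\int\mathcal P^{v_z}\bar J(\phi,y)\,\mu(dz)\le\int\mathcal P^{v_z}J(\phi,y+z)\,\mu(dz)+\frac{\mathsf D(\mu|\varrho)}K+\frac{\varepsilon'\tau}6.$$
In either mode, it follows that $\mathcal P\bar J\le\overline{\mathcal PJ}+\varepsilon'\tau/6$.

If $\operatorname{osc}_\tau\phi\le\eta$, then $e=\phi-F_\tau\phi$ is allowed in $\mathcal R$. So $\mathcal R\mathcal PJ\le J$ gives $\mathcal PJ(\phi,\phi(0)+z)\le J(F_\tau\phi,\phi(0)+z)$ for $|z|\le\eta$. Consequently,
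$$\mathcal P\bar J(\phi,\phi(0))\le\bar J(F_\tau\phi,\phi(0))+\varepsilon'\tau/6.\tag{15}$$

**Step 4: interpolation between samples.** Let
$$\mathcal H(\psi,v;r,p,X):=b(\psi,v)^\top p+\tfrac12\operatorname{tr}[\sigma(\psi)^\top X\sigma(\psi)]-\lambda(\psi,v)r+c(\psi).$$
Let $H(\psi,\psi'):=\operatorname{opt}_v\mathcal H(\psi,v;\bar J,\bar J_y,\bar J_{yy})$, where $\bar J$ and its derivatives are evaluated at $(\psi',\psi'(0))$. Taylor's formula and a measurable choice of the optimizer give
$$\Big|\mathcal P\bar J(\phi,\phi(0))-\bar J(S_\tau\phi,\phi(0))-\int_0^\tau H(S_l\phi,S_\tau\phi)\,dl\Big|\le C_2\tau^{3/2}.\tag{16}$$
Here and below, $C_2$ does not depend on $\tau$ or $\eta_1$. With $\psi^s:=S_{\tau-s}F_s\phi$, define
$$q(s,\phi):=\bar J(\psi^s,\phi(0))+\int_0^{\tau-s}\big(H(S_lF_s\phi,\psi^s)-\varepsilon'/3\big)\,dl.$$
Along $(s,\phi)=(t-t_0,x_t)$ we have $(S_lF_s\phi)(\theta)=x((t+l+\theta)\wedge t_0)$. In particular, $\psi^s$ does not depend on $t$. Thus $q$ satisfies the hypotheses of Lemma 1 with
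$$q_0=\varepsilon'/3-H(F_s\phi,\psi^s),\qquad q_1=\bar J_y(\psi^s,\phi(0)),\qquad q_2=\bar J_{yy}(\psi^s,\phi(0)).$$

Let $\operatorname{osc}_\tau\phi\le\eta_1\le\eta$. For small $\tau$, (15) and (16) give $q(0,\phi)\le q(\tau,\phi)$. Since $\|F_s\phi-\phi\|\le\eta_1$ and $|\psi^s(0)-\phi(0)|\le\eta_1$, we also have
$$q_0+\operatorname{opt}_v\mathcal H(\phi,v;q,q_1,q_2)\le\varepsilon'/3+C_2(\eta_1+\tau).\tag{17}$$
Fix $\eta_1$ with $C_2\eta_1\le\varepsilon'/3$.

**Step 5: averaging.** Define
$$U:=-\frac1K\ln\Big(\frac1\tau\int_0^\tau e^{-Kq(s,\cdot)}\,ds\Big).$$
Lemma 1, applied to $e^{-Kq}$, shows that $U\in\mathcal A$. Let $\langle\cdot\rangle$ be the average over $s$ with weight proportional to $e^{-Kq}$, and let $\operatorname{Cov}$ be the corresponding covariance. When $\operatorname{osc}_\tau\phi\le\eta_1$,
$$\partial_tU\le\langle q_0\rangle,\qquad\nabla U=\langle q_1\rangle,\qquad\nabla^2U=\langle q_2\rangle-K\operatorname{Cov}(q_1),\qquad U\geq\langle q\rangle.$$
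The first relation uses $q(0,\phi)\le q(\tau,\phi)$, and the last is Jensen's inequality. With $\Sigma:=\operatorname{tr}[\sigma^\top\operatorname{Cov}(q_1)\sigma]$, we obtain, for every $v$,
$$\mathcal L^{b,\sigma}U-\lambda U+c\le\langle q_0+\mathcal H(\phi,v;q,q_1,q_2)\rangle-K\Sigma/2.$$

In the sup mode, (17) gives the second inequality of (13) for small $\tau$. In the inf mode,
$$\inf_v\langle\mathcal H\rangle-\langle\inf_v\mathcal H\rangle=\langle|b_1^\top q_1|\rangle-|\langle b_1^\top q_1\rangle|\le\sqrt{C_0\Sigma}\le\frac{K\Sigma}2+\frac{\varepsilon'}6,$$
so the same conclusion holds.

Finally, $\|\psi^s-S_{\tau-s}\phi\|\le\eta$. By (14), $U(\phi)\le\sup_{s\le\tau}W(S_s\phi)+\varepsilon'/2+O(\tau^{1/4})$. Also $U\geq-C_2\tau$ on all of $\mathcal C$. Adding $C_2\tau$ to $U$ completes the proof. ∎

In the inf mode, different offsets $z$ and phases $s$ may call for different controls. The exponential averages use the noise to absorb the cost of choosing a common one.

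## V. Converse Theorems

We now construct an SCLBKF from (S), (R) or (C). The following assumption is needed only for (C).

**Assumption 1.** For each $R\geq1$ there is $C$ such that $gg^\top\preceq C\rho\rho^\top$ on $\{1/R\le\omega\le R\}$.

This allows degenerate diffusions. If $g(0)=0$, as is assumed in [3], additive white actuator noise of any positive intensity is sufficient.

### A. A Finite-Horizon Estimate

Suppose that one of (S), (R), (C) holds. From now on $\varepsilon:=10^{-3}$, and $\beta$ is the corresponding function in (5), enlarged so that $\beta(s,0)\geq s$.

Let $0<a<R$, $\bar R:=\beta(4R,0)$ and $R'\geq6\bar R$. Let $\pi$ be the radial retraction of $\mathcal C$ onto the ball of radius $4R'$. Let $\hat\kappa$ be a Lipschitz function of $\omega$ with $0\le\hat\kappa\le\kappa(\omega)$. We take it equal to $\kappa(\omega)$ for $a/8\le\omega\le3R'$, and zero unless $a/16\le\omega\le4R'$. Consider the instance of (11) given by
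$$dx=(f(\pi x_t)+g(\pi x_t)u)\,dt+\rho(\pi x_t)\,dw,\qquad u:=\hat\kappa(x_t)v.\tag{18}$$
Put $d(\phi,v):=1\wedge d_k(\phi,\hat\kappa(\phi)v)$ in cases (S) and (R), and $d:=0$ in case (C).

**Lemma 4.** *There are $T\geq1$ and $\delta>0$ such that the following holds for each $\xi\in\mathbb S_{4R}$. For every control $v$ in cases (S) and (R), and for some control $v$ in case (C), with probability at least $1-3\varepsilon$ there is $t_*\le T$ such that the solution of (18) satisfies*
$$\sup_{t\le t_*}\omega(x_t)\le R'/2,\qquad\int_0^{t_*}\big(\mathbf 1_{\{\omega(x_t)\le a/2\}}+d(x_t,v(t))\big)\,dt\geq\delta.\tag{19}$$

*Proof.* Let $\eta:=a/(16L_{4R'})$. The coefficients of (18) are bounded. So there is $s\in(0,\eta/2]$ such that, for every control and every bounded stopping time $\nu$,
$$\mathbf P\Big\{\sup_{\nu\le t\le\nu+2s}|x(t)-x(\nu)|>\eta\Big\}\le\varepsilon.\tag{20}$$
Let $\mathbb G:=\{\phi\in\mathbb S_{2\bar R}:\omega(S_s\phi)\geq a/4\}$, and let $\mathbb G'$ be its closed $\eta$-neighborhood. By (4), every $\phi\in\mathbb G'$ satisfies $a/8\le\omega(\phi)\le3\bar R$ and $\omega(S_s\phi)\geq a/8$. Hence $\mathbb G'$ lies in a shell, and (18) agrees with (2) there.

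Choose $T_0\geq1$ with $\beta(4R,T_0)\le a/8$, and put $T:=T_0+2s$. For $\delta\in(0,s]$, let $\nu$ be the minimum of $T_0$ and the first time at which one of the following holds:

(i) $\omega(S_sx_t)\le a/4$;  (ii) $\int_0^td(x_l,v(l))\,dl\geq\delta$;  (iii) $\omega(x_t)\geq2\bar R$.

We claim that, for small $\delta$, (i) or (ii) holds at time $\nu$ with probability at least $1-2\varepsilon$. This is clear if $\nu=0$. Otherwise we compare $x$ with a trajectory $(x',u')$ from $\xi$ that satisfies (5). The comparison runs up to $\nu':=\nu\wedge\inf\{t:|x(t)-x'(t)|\geq\eta'\}$, where $\eta'\le\eta$ is a fixed positive number. Until then, $x_t\in\mathbb G$ and $x'_t\in\mathbb G'$.

- In case (S), let $x'$ be the closed-loop solution. Regularity of $k$ gives $|u-k(x_t)|\le Cd(x_t,v)$.
- In case (R), take $\eta'<1$ with $2\eta'\le\inf_{\mathbb G'}\mathfrak e$. By separability, there is a bounded Borel map $k_0$ on $\mathbb G$ with $d_k(\phi,k_0(\phi))\le\eta'$. Put $u':=u$ when $d(x_t,v)\le\eta'$, and $u':=k_0(x_t)$ otherwise. Let $x'$ solve (2) under $u'$, with lifetime $\nu'$. Then $d_k(x'_t,u')\le2\eta'\le\mathfrak e(x'_t)$, and $u'\ne u$ for a total time of at most $\delta/\eta'$.
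- In case (C), let $(x',u')$ be the given trajectory. Put $v:=u'/\kappa(\omega(x'_t))$ where this is defined, and $v:=0$ elsewhere.

In cases (S) and (C), maximality ensures that $x'$ is defined beyond $\nu'$. In case (R), the estimate (5) extends to $t=\nu'$ by continuity. In all cases,
$$\int_0^t|u-u'|\,dl\le C\delta+C\int_0^t\|x_l-x'_l\|\,dl\qquad(t\le\nu').$$
Gronwall's inequality gives
$$\mathbf E\Big[\sup_{t\le\nu'}|x(t)-x'(t)|^2\Big]\le C\delta^2.\tag{21}$$
Choose $\delta$ so that $\mathbf P\{\nu'<\nu\}\le\varepsilon$. If $\nu'=\nu$ and the event in (5) occurs for $x'$, then (4) gives $\omega(x_\nu)\le\bar R+a/16<2\bar R$. If also $\nu=T_0$, it gives $\omega(S_sx_\nu)\le a/4$. This proves the claim.

Under (ii), take $t_*:=\nu$. Under (i), discard the event in (20) and take $t_*:=\nu+2s$. By (4), $\omega(x_t)\le2\bar R+a/8\le R'/2$ on $[\nu,t_*]$, and $\omega(x_t)\le a/2$ on $[\nu+s,t_*]$. ∎

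### B. Characterization of Safe Stabilizability

**Theorem 2.** *For the system (2), the safe set $\mathbb S$ and the input bound $\kappa$ of Section II, the following are equivalent: property (S), property (R), and existence of an SCLBKF. They imply (C). Under Assumption 1, they are also equivalent to (C).*

*Proof.* Clearly (S) implies (C). By Theorem 1, it remains to construct an SCLBKF from (S), from (R), or from (C) with Assumption 1.

Choose radii $r_i>0$, $i\in\mathbb Z$, with $r_{i+1}\geq6\beta(4r_i,0)$. Then $r_{i+1}\geq24r_i$. The index $j$ will always be even.

**Step 1: functionals at one scale.** Take a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty]$. Then
$$\chi_i(\phi):=\chi(|\phi(0)|/r_i)+\chi(B(\phi)/r_i)$$
belongs to $\mathcal A$ and vanishes, with its derivatives, on $\mathbb S_{r_i}$. Let $D_i$ bound $|\mathcal L^u\chi_i|$ on $\mathbb S_{3r_i}$ for admissible $u$.

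Apply Lemma 4 with $(a,R,R')=(r_{j-2},r_j,r_{j+1})$ to obtain $T_j$ and $\delta_j$. Take Lipschitz functions $\ell_0,\ell_1$ with values in $[0,1]$. We require $\ell_0=1$ on $[0,a/2]$ and $\ell_0=0$ on $[a,\infty]$, while $\ell_1=0$ on $[0,R'/2]$ and $\ell_1=1$ on $[R',\infty]$. In (12), put
$$c:=\frac\varepsilon{T_j}+2D_{j+1}\ell_1(\omega),\qquad\lambda:=c+\frac{\ln(1/\varepsilon)}{\delta_j}(\ell_0(\omega)+d).$$
Use the sup mode in cases (S) and (R). In case (C), Assumption 1 permits the inf mode. Since $c\le\lambda$, on the event (19) we have $\Pi\le\int_0^{t_*}c\,dt+e^{-\Lambda(t_*)}\le2\varepsilon$. Hence $W\le5\varepsilon$ on $\mathbb S_{4r_j}$.

Apply Lemma 3 with $\varepsilon':=\varepsilon/(10T_j)$. Apply Lemma 2 with the resulting $\eta_1$ and a bound $M$ for the coefficients of (2) on $\mathbb S_{3r_{j+1}}$ under admissible inputs. For one sufficiently small $\tau$, depending on $j$, we obtain nonnegative $U_j,\Omega_j\in\mathcal A$ with the following properties.

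- **(P1)** If $\omega\le3r_j$ and $\operatorname{osc}_\tau\phi\le\eta_1$, then $U_j\le6\varepsilon$.
- **(P2)** If $r_{j-2}<\omega\le3r_{j+1}$ and $U_j+\Omega_j\le1/2$, then some admissible $u$ gives $\mathcal L^u(U_j+\Omega_j+\chi_{j+1})\le-\varepsilon/(4T_j)$. In cases (S) and (R), one can take $u=k(\phi)$.
- **(P3)** If $\omega\le3r_j$ and $\Omega_j\geq\varepsilon$, then every admissible $u$ gives $\mathcal L^u(\chi_j+\varepsilon\Omega_j/120)\le-2^{-j}$.

Property (P1) follows from (13) and (4), and (P3) follows from Lemma 2. In (P2), $\Omega_j<1$ makes (13) applicable, and $\lambda=c$ for $u=k(\phi)$, or for the minimizing input in case (C). The three terms are then bounded by $-c/2+\varepsilon'$, by $\varepsilon'$ and by $D_{j+1}\ell_1(\omega)$, respectively.

**Step 2: large values in the past.** Let $A_i\geq0$ be nondecreasing and locally Lipschitz, with $A_i=0$ on $[0,2r_i]$. Define
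$$I_i(\phi):=\int_0^\Delta A_i(\|S_s\phi\|)\,ds,\qquad N_i:=\chi_i+I_i.$$
We have $I_i(x_t)=\int_{t-\Delta}^tA_i(\max_{[l,t]}|x|)\,dl$. While $|x(t)|<2r_i$, the integrand does not depend on $t$ and vanishes near $l=t$. Hence $I_i$ is smooth on $\{|\phi(0)|<2r_i\}$, with
$$\partial_tI_i=-A_i(\|\phi\|),\qquad\nabla I_i=0,\qquad\nabla^2I_i=0.$$

Let $j$ be the even element of $\{i-1,i\}$, and put $\epsilon_i:=\varepsilon\wedge\big((1+2r_i)^{-1}-(1+3r_i)^{-1}\big)$. For $\|\phi\|\geq3r_i$, we require
$$A_i(\|\phi\|)\geq1+\epsilon_i^{-1}(|\partial_th(\phi)|+|\partial_tU_j(\phi)|).\tag{22}$$
If in addition $\omega(\phi)=\|\phi\|$ and $u$ is admissible, we require
$$A_i(\|\phi\|)\geq2^{-j}+|\mathcal L^uU_j(\phi)|+|\mathcal L^u\Omega_j(\phi)|+|\mathcal L^u\chi_i(\phi)|.\tag{23}$$
This is possible because the right sides are bounded when $\|\phi\|$ is bounded. Replacing $A_i$ by the locally finite sum $\sum_{l\geq i}\varepsilon^{i-l}A_l$, we also arrange that $A_{i+1}\le\varepsilon A_i$. Then
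$$N_i<1\ \Longrightarrow\ \omega_0<2r_i\ \text{ and }\ N_{i+1}\le\varepsilon,\tag{24}$$
$$N_j<1\ \text{ and }\ \Omega_j<1\ \Longrightarrow\ U_j\le7\varepsilon.\tag{25}$$

Implication (24) follows from the definitions. For (25), let $s\le\Delta$ be the first time with $\|S_s\phi\|\le3r_j$. By (22), $h$ and $U_j$ change by at most $\epsilon_jI_j(\phi)\le\epsilon_j$ between $\phi$ and $S_s\phi$. Hence $S_s\phi\in\mathbb S_{3r_j}$. Also $\operatorname{osc}_\tau S_s\phi\le\operatorname{osc}_\tau\phi<\eta_1$, so (P1) applies to $S_s\phi$.

**Step 3: rapidly oscillating histories.** Let $\varphi\le1$ be an even $C^\infty$ probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $\Theta:=\min\{\cdot,0\}*\varphi$ and
$$M_\delta(s,t):=t+\delta\,\Theta((s-t)/\delta).$$
This function is $C^\infty$, concave and nondecreasing, and its two partial derivatives sum to one. It lies between $(s\wedge t)-\delta$ and $s\wedge t$, and equals $s\wedge t$ when $|s-t|\geq\delta$. Call an argument *active* if the corresponding partial derivative is positive. Define
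$$X_j:=U_j+\Omega_j+N_{j+1},\qquad Y_j:=12\varepsilon+N_j+\varepsilon\Omega_j/120,$$
$$Z_j:=M_\varepsilon(M_\varepsilon(X_j,Y_j),1/2),\qquad V_j:=2^j(1+20Z_j),\qquad\mathbb O_j:=\{Z_j<0.4\}.$$
Each of $X_j,Y_j$ is smooth where it is less than 1, and $Z_j$ is locally independent of it where it exceeds $0.6$. Hence $Z_j\in\mathcal A$. By (24),
$$Z_j\geq-2\varepsilon,\qquad\mathbb O_j\subset\{N_{j+1}<1\},\qquad Z_j\le Y_j\le14\varepsilon\ \text{ on }\mathbb S_{r_j}\cup\mathbb O_{j-2}.\tag{26}$$
With $c_j:=1\wedge(2^j\varepsilon/T_j)$, we claim the following.

- **(P4)** Let $\phi\in\mathbb O_j$ and $\omega(\phi)>r_{j-2}$. Then $\mathcal L^uV_j\le-c_j$ for some admissible $u$, and one can take $u=k(\phi)$ in cases (S) and (R). If $\omega(\phi)>3r_{j+1}$, then $\mathcal L^uV_j\le-1$ for every admissible $u$.

On $\mathbb O_j$ we have $Z_j=M_\varepsilon(X_j,Y_j)$, and an active argument is less than $1/2$. By concavity, it suffices to estimate the active arguments.

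Suppose that $X_j$ is active. If $\omega\le3r_{j+1}$, use (P2) and $\partial_tI_{j+1}\le0$. Otherwise (24) gives $\omega=\|\phi\|$, and (23) gives $\mathcal L^uX_j\le-2^{-j}$ for every admissible $u$.

Suppose that $Y_j$ is active. Then $\Omega_j\geq\varepsilon$, since otherwise (24) and (25) would give $X_j\le9\varepsilon<Y_j-\varepsilon$. Therefore $\mathcal L^uY_j\le-2^{-j}$ for every admissible $u$. This follows from (P3) if $\omega\le3r_j$, and from (23) otherwise. Thus (P4) holds.

**Step 4: patching the scales.** By (26), the sets $\mathbb O_j$ increase and cover $\mathbb S$. On the shell $\mathbb K_R$ we have $I_i\geq(\Delta\wedge R^{-1})A_i(1/R)$, which tends to infinity as $i\to-\infty$. Hence the least $j$ with $\phi\in\mathbb O_j$, denoted by $j(\phi)$, exists for $\phi\in\mathbb S\setminus\{0\}$ and is bounded on every shell. With widths $\varpi_j\in(0,2^j/2]$ to be chosen, define $V(0):=0$ and
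$$V(\phi):=M_{\varpi_j}(V_j(\phi),V_{j+2}(\phi)),\qquad j=j(\phi).\tag{27}$$

The expression $M_{\varpi_j}(V_j,V_{j+2})$ equals $V_j$ where $Z_j\le14\varepsilon$. By (26), it equals $V_{j+2}$ where $0.3\le Z_j<0.4$. On a shell with $j_-\le j(\phi)\le j_+$, the first fact gives the telescoping identity
$$V=V_{j_++2}+\sum_{j_-\le j\le j_+}\mathbf 1_{\mathbb O_j}\big(M_{\varpi_j}(V_j,V_{j+2})-V_{j+2}\big).$$
By the second fact, each indicator can be replaced by a $C^\infty$ function of $Z_j$ that equals 1 below $0.3$ and 0 above $0.35$. Thus $V$ agrees on every shell with an element of $\mathcal A$. It is therefore smooth on $\mathbb S\setminus\{0\}$ and regular with its derivatives. Moreover, (27) holds near each $\phi$ with the fixed index $j(\phi)$.

For $j=j(\phi)$, we have
$$2^j/3\le V\le9\cdot2^j,\qquad\omega>r_{j-2},\qquad\omega_0<2r_{j+1}.$$
So (6) holds for any $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(2r_{j+1})=2^j/3$ and $\alpha_2(r_{j-2})=9\cdot2^j$ for all $j$.

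It remains to prove (7). Property (P4) applies to $V_j$. If $V_{j+2}$ is active, then $Z_j>14\varepsilon$, so $\omega>r_j$ and (P4) applies to $V_{j+2}$ as well. One input serves all active arguments in cases (S) and (R), and also when $\omega>3r_{j+1}$ or only one argument is active. In these situations, concavity gives the required decrease.

In the remaining situation, Assumption 1 holds and $r_j<\omega\le3r_{j+1}$. Let $u',u''$ be the inputs given by (P4) for $V_j,V_{j+2}$. Put
$$t:=(V_j-V_{j+2})/\varpi_j,\qquad\mu:=\Theta'(t),\qquad z:=\nabla V_j-\nabla V_{j+2}.$$
The admissible input $u:=\mu u'+(1-\mu)u''$ gives
$$\mathcal L^uV=\mu\mathcal L^{u'}V_j+(1-\mu)\mathcal L^{u''}V_{j+2}+\mu(1-\mu)z^\top g(u''-u')-\frac{\varphi(t)}{2\varpi_j}|\rho^\top z|^2.$$
We have $\mu(1-\mu)\le\int_{|t|}^\infty\varphi\le\varphi(t)$. Assumption 1 gives $|z^\top g(u''-u')|\le E_j|\rho^\top z|$ for a constant $E_j$. Hence the last two terms sum to at most $E_j^2\varpi_j/2$. Choose $\varpi_j$ so that $E_j^2\varpi_j\le c_j\wedge c_{j+2}$.

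In all situations, we have obtained
$$\min_{|u|\le\kappa(\omega)}\mathcal L^uV\le-\tfrac12\min\{c_i:\ i\text{ even},\ r_{i-2}<\omega\le3r_{i+1}\}.$$
Only finitely many indices occur when $\omega$ ranges over a compact subset of $(0,\infty)$. Hence (7) holds for a suitable $\gamma$. ∎

By Theorem 2, whenever a discontinuous controller solves the problem robustly, a controller of the form (8) solves it with the same input bound. The theorem also has content without inputs or constraints. For $g=0$ and $h\equiv2$, the $\mathcal{KL}$ estimate in probability holds if and only if some functional with the smoothness and regularity of Definition 4 satisfies
$$\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\|\phi\|),\qquad\mathcal LV(\phi)\le-\gamma(\|\phi\|)\quad(\phi\ne0).$$

When Assumption 1 fails, it can be enforced through the input.

**Theorem 3.** *Suppose that (2) satisfies (C), and let $\bar\varsigma:(0,\infty)\to(0,\infty)$ be continuous. There is a Lipschitz functional $\varsigma:\mathcal C\to[0,1]$, with $\varsigma(0)=0$ and $0<\varsigma\le\bar\varsigma(\omega)$ on $\mathbb S\setminus\{0\}$, such that the system*
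$$dx=f(x_t)\,dt+g(x_t)\big(u\,dt+\varsigma(x_t)\,dw'\big)+\rho(x_t)\,dw\tag{28}$$
*admits an SCLBKF and satisfies (S) and (R). Here $w'$ is an independent $m$-dimensional Brownian motion.*

*Proof.* Take the radii $r_i$ associated with (2), and add the term $\varsigma(x_t)g(\pi x_t)\,dw'$ to (18). In the proof of Lemma 4, choose $s$ so that (20) holds for all $\varsigma$ with values in $[0,1]$. Keep the comparison trajectory $x'$ of (2). If $\varsigma\le\delta$ on $\mathbb G$, then (21) still holds, with a constant independent of $\varsigma$. So for each $j$ there are $T_j,\delta_j$ such that the conclusion of Lemma 4 holds for (28), provided that
$$\varsigma\le\delta_j\quad\text{on }\{r_{j-2}/8\le\omega\le r_{j+1}\}.$$

These ranges of $\omega$ are locally finite in $(0,\infty)$. Take Lipschitz functions $\vartheta_i\geq0$ that equal 1 on $[r_i,r_{i+1}]$ and vanish outside $[r_{i-1},r_{i+2}]$. For sufficiently small $a_i>0$, the functional $\varsigma:=\sum_ia_i\vartheta_i(\omega)$ is Lipschitz and meets all the bounds. The system (28) then satisfies Assumption 1. The construction in Theorem 2 uses (C) only through Lemma 4, so it gives an SCLBKF for (28). Theorem 1 completes the proof. ∎

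## VI. Example

The functionals in [2], [3] have the form $V_1(\phi(0))+V_2(\phi)$, where the derivative of $V_2(x_t)$ does not involve $dx$. Accordingly, call $V$ *separable* if it has this form with $V_1\in C^2$ positive definite, $\nabla V_2=0$ and $\nabla^2V_2=0$.

Consider a vehicle whose position responds to its velocity with a delay:
$$dx_1=x_2(t-\Delta)\,dt,\qquad dx_2=u\,dt+\ell\,x_2(t-\Delta)\,dw.\tag{29}$$
Here subscripts denote components. We take $h\equiv2$, so that $\mathbb S=\mathcal C$.

**Proposition 1.** *For every $\Delta>0$ and $\ell\in\mathbb R$, the system (29) admits an SCLBKF with a linear input bound. It admits no separable SCLBKF, for any input bound.*

*Proof.* Put $z_1:=\phi_1(0)+\int_{-\Delta}^0\phi_2(\theta)\,d\theta$, $z_2:=z_1+\phi_2(0)$ and $\mu:=1/(8+8\ell^2)$. Define
$$Q:=z_1^2+\mu z_2^2+\frac18\int_{-\Delta}^0\Big(2+\frac\theta\Delta\Big)\phi_2(\theta)^2\,d\theta,\qquad k:=-\phi_2(0)-\frac{z_2}\mu.$$
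A direct calculation gives
$$\mathcal L^kQ\le-\frac12(z_1^2+z_2^2)-\frac1{8\Delta}\int_{-\Delta}^0\phi_2(\theta)^2\,d\theta\le-cQ$$
for some $c>0$. Also $C^{-1}|\phi(0)|^2\le Q\le C\|\phi\|^2$. The maximal inequality for the supermartingale $e^{ct}Q(x_t)$ yields (S), and Theorem 2 gives an SCLBKF.

Now suppose that a separable SCLBKF $V$ exists. For small $a>0$, each function $V_1(y)\mp ay_1$ attains its minimum over the unit disc at an interior point $y^\pm$. There $\nabla V_1(y^\pm)=(\pm a,0)$ and $\nabla^2V_1(y^\pm)\succeq0$. In particular $y^\pm\ne0$. By (7),
$$\partial_tV(\phi)<\mp a\,\phi_2(-\Delta)\qquad\text{whenever }\phi(0)=y^\pm.\tag{30}$$
At a constant history $\partial_tV=0$. Hence $y_2^+<0<y_2^-$.

Let $x$ be the $2\Delta$-periodic path that equals $y^+$ on $[0,\Delta-\delta]$, equals $y^-$ on $[\Delta,2\Delta-\delta]$, and is linear in between. By separability, $\partial_tV(x_t)=\frac d{dt}V_2(x_t)$, whose integral over a period is zero. On the two transitions, (7) bounds $\partial_tV$ from above independently of $\delta$. Integrating (30) and letting $\delta\to0$ gives $0\le a\Delta(y_2^+-y_2^-)$, which is a contradiction. ∎

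The contradiction arises because the gradient of a separable functional depends only on the current state. The functional (27) couples the current state with the past.

## VII. Conclusion

For control-affine stochastic time-delay systems with coefficients Lipschitz on bounded sets and a smoothly defined safe set, uniform safe stabilizability is equivalent to the existence of one smooth control Lyapunov-barrier-Krasovskii functional. The functional yields an explicit controller that respects the original input bound. When the noise excites the input directions, open-loop safe controllability is already sufficient. The construction proves existence and is not an efficient algorithm. Computable classes of nonseparable functionals, nonuniform notions of stability, and input delays are left for future work.
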